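# Positive in Residual, Growing in Rate: A Sign Proof That Scale Vectors Accelerate Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnable scale vector in front of a linear map changes how the map is trained, although it adds no new functions. The main theorem of Wang et al. (2026) states that, in a linear teacher–student model, it strictly lowers the gradient-flow loss at every positive time. Their proof combines a matrix preconditioner, a conservation law, a differential inequality and a small-time expansion. We give a proof that uses none of these. *First*, we obtain the full theorem from the signs in two scalar identities: the residual stays between zero and its initial value, so its decay rate increases. *Second*, we reprove their companion theorem on weight decay, replacing the construction of an invariant measure by Itô's formula for one logarithm. *Finally*, we carry the sign argument over to gradient descent, where the conservation law fails.

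## 1 Introduction

An RMSNorm layer (Zhang and Sennrich, 2019) normalizes its input and multiplies each coordinate by a trainable number. These numbers form the *scale vector* $\boldsymbol\gamma$. If a linear map follows, $\boldsymbol\gamma$ can be merged into it. Nevertheless, Wang et al. (2026) found that language models train worse without it, and they explained this by proving an acceleration theorem for a linear model.

Like most analyses of linear networks, their proof rests on a conserved difference of squared norms. The conserved quantity gives a weak inequality between the losses, and a separate local argument makes it strict. We show that it suffices to know that training never overshoots the teacher. **Our contributions** are the following.

- **Acceleration from signs.** (Section 2.1) We prove the acceleration theorem under its original hypotheses. Each column has a scalar residual $r$, starting at $\sigma>0$, and a decay rate $k$, starting at $1$. They satisfy $\dot r=-kr$ and $\dot k=4r(\sigma-r)$, from which the strict inequality can be read directly.

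- **Weight decay without invariant measures.** (Section 2.2) We prove the weight-decay theorem without tightness or the Krylov–Bogoliubov theorem. We obtain divergence as $t\to\infty$, where the original states it along a sequence of times.

- **Finite step sizes.** (Section 3) The same signs give strict acceleration for gradient descent, under an explicit bound on the step size.

The first item is the main result, and its proof is independent of the other two. The variables $(r,k)$ and the region where $k$ increases are known from work on sharpness (Kalra et al., 2025; Beneventano and Woodworth, 2025). Our observation is that they suffice for this theorem. Appendix A discusses earlier work.

## 2 Understanding Scale Vectors by Elementary Arguments

**Notations.** Set $\mathrm{Norm}(\boldsymbol x)=\sqrt d\,\boldsymbol x/\|\boldsymbol x\|$ on $\mathbb R^d\setminus\{\boldsymbol 0\}$, where $\|\cdot\|$ is the Euclidean norm. The symbol $\odot$ is the entrywise product, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and a dot is a time derivative.

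### 2.1 Acceleration by Scale Vectors

**Setting 2.1.** The input is $\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$. The teacher is $f_\star(\boldsymbol x)=\boldsymbol W_\star\mathrm{Norm}(\boldsymbol x)$, where $\boldsymbol W_\star\in\mathbb R^{c\times d}$ is any nonzero matrix. The two students are
$$
f(\boldsymbol x)=\boldsymbol W_f\big(\boldsymbol\gamma\odot\mathrm{Norm}(\boldsymbol x)\big),
\qquad
g(\boldsymbol x)=\boldsymbol W_g\,\mathrm{Norm}(\boldsymbol x),
$$
with losses $\mathcal L_f=\frac12\mathbb E\|f-f_\star\|^2$ and $\mathcal L_g=\frac12\mathbb E\|g-f_\star\|^2$. Each student follows the gradient flow of its loss in all of its parameters, starting from $\boldsymbol W_f=\boldsymbol W_g=\boldsymbol 0$ and $\boldsymbol\gamma=\boldsymbol 1$.

**Theorem 2.2** (Strict acceleration; Wang et al., 2026, Theorem 2.2). *In Setting 2.1, $\mathcal L_f(t)<\mathcal L_g(t)$ for all $t>0$.*

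**Theoretical insight.** The complete proof is in Appendix B.1. Each column of $\boldsymbol W_f$ moves along its teacher column, so the student fits a number $\sigma$ by a product $\gamma u$. The residual $r=\sigma-\gamma u$ decays at rate $k=\gamma^2+u^2$, while the baseline residual decays at rate $1$. A quantity that decays in this way stays between $0$ and its initial value $\sigma$. On that interval $\dot k=4r(\sigma-r)$ is positive, so $k$ rises from $1$.

> **Takeaway.** *Both students start with the same decay rate. Since the student with a scale vector never overshoots, its rate keeps increasing.*

### 2.2 Weight Decay for Scale Vectors

Now take $c=1$, so that the loss is $\mathcal L(\boldsymbol w,\boldsymbol\gamma)=\frac12\|\boldsymbol\gamma\odot\boldsymbol w-\boldsymbol w_\star\|^2$. Wang et al. model noisy training with weight decay by
$$
\begin{aligned}
\mathrm d\boldsymbol w_t&=-(\nabla_{\boldsymbol w}\mathcal L+\lambda\boldsymbol w_t)\,\mathrm dt+\sqrt q\,\mathrm d\boldsymbol B_t,\\
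\mathrm d\boldsymbol\gamma_t&=-(\nabla_{\boldsymbol\gamma}\mathcal L+\mu\boldsymbol\gamma_t)\,\mathrm dt+\sqrt q\,\mathrm d\boldsymbol B'_t .
\end{aligned}
\tag{1}
$$
Here $q,\lambda>0$ and $\mu\ge0$, and $\boldsymbol B,\boldsymbol B'$ are independent standard Brownian motions. The initial state is independent of the noise and has a finite second moment.

**Theorem 2.3** (Norms and sharpness; cf. Wang et al., 2026, Theorems 2.3 and C.1). *Under (1), $\sup_{t\ge0}\mathbb E\|\boldsymbol w_t\|^2<\infty$. Consider the quantities*
$$
\mathbb E\|\boldsymbol\gamma_t\|^2,\qquad
\mathbb E\,\lambda_{\max}(\nabla^2\mathcal L),\qquad
\mathbb E\operatorname{Tr}(\nabla^2\mathcal L),\qquad
\mathbb E\|\nabla^2\mathcal L\|_{\rm F},
$$
*with the Hessian evaluated at $(\boldsymbol w_t,\boldsymbol\gamma_t)$.*

- *If $\mu>0$, all four are bounded on $[0,\infty)$.*
- *If $\mu=0$, all four tend to infinity as $t\to\infty$.*

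**Key mechanism.** The proof is in Appendix B.2, and the substantial case is $\mu=0$. In each coordinate, $\mathbb E\gamma_t^2$ differs by a bounded amount from $2\lambda\int_0^t\mathbb Ew_s^2\,\mathrm ds$. If this integral stayed bounded, $w$ would be too small for the drift to offset the noise. Then $\mathbb E\log(1+\gamma_t^2+w_t^2)$ would grow linearly, which bounded second moments forbid.

## 3 Extending the Argument to Gradient Descent

The original proof of Theorem 2.2 uses $\gamma_j^2-\|\boldsymbol w_j\|^2\equiv1$, where $\boldsymbol w_j$ is the $j$-th column of $\boldsymbol W_f$. For a nonzero teacher column, this difference falls below $1$ after one step of gradient descent. The signs used in our proof persist.

**Proposition 3.1** (Finite step sizes). *In Setting 2.1, train both students by gradient descent with step size $0<\eta\le1/(1+5\bar\sigma^2)$, where $\bar\sigma$ is the largest column norm of $\boldsymbol W_\star$. The losses agree at steps $0$ and $1$, and $\mathcal L_f(n)<\mathcal L_g(n)$ at every step $n\ge2$.*

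The proof is an induction, given in Appendix C.

## 4 Conclusion

The acceleration theorem for scale vectors follows from two scalar identities and the fact that an exponential is positive. The same signs govern gradient descent with small steps, and the weight-decay theorem needs only moment estimates. Our reduction to scalars uses the isotropic input and zero initialization of Setting 2.1. We make no claim about correlated inputs or about the other parameterizations studied by Wang et al.

# Appendix

## A Related Works

**Scale vectors.** The settings and theorems of Section 2 are due to Wang et al. (2026), apart from the full limit in Theorem 2.3. Velikanov et al. (2026) and Hägele et al. (2026) study related learnable multipliers in language-model training. We know of no later proof of either theorem.

**Conservation laws in linear networks.** Reducing aligned linear networks to scalar equations goes back to Saxe et al. (2014). Conserved differences of norms underlie that work and many successors, including Arora et al. (2018) and Du et al. (2018). One column of our model is the single-neuron network that Kunin et al. (2024) solve exactly using this invariant. They also note that the weight stays in the span of its initial value and the target. The imbalance bound of Min et al. (2021), applied to each column, gives the weak form of Theorem 2.2. For scalars, Min et al. use the invariant to solve for the rate, which in our notation is $k=\sqrt{1+4(\gamma u)^2}$. Wang et al. use alignment and this formula for special teachers in their Appendix D. Together with alignment, the formula would also yield Theorem 2.2. *In contrast*, we neither derive an invariant nor solve for $k$.

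**Residual and sharpness dynamics.** Closed recursions for the residual and the squared parameter norm appear in Lewkowycz et al. (2020) for a zero target. Kalra et al. (2025) and Beneventano and Woodworth (2025) give them for general targets. Equation (6) below is their recursion, and (2) is its continuous-time form. The latter two papers also identify the region where the norm increases, in order to study progressive sharpening and linear convergence respectively. We use this monotonicity for a strict comparison with the unfactored model at all times.

**Logarithmic test functions.** Logarithms of the radius are classical Lyapunov functions for planar diffusions (see Khasminskii, 2012, for the method). Appendix B.2 applies this idea to (1).

## B Proofs in Section 2

### B.1 Proofs in Section 2.1

**Proof of Theorem 2.2.**

*Step I: reduction to scalars.* By rotational symmetry, $\mathbb E[\mathrm{Norm}(\boldsymbol x)\mathrm{Norm}(\boldsymbol x)^\top]=\boldsymbol I_d$. Hence $\dot{\boldsymbol W}_g=\boldsymbol W_\star-\boldsymbol W_g$. Writing $\boldsymbol w_j$ and $\boldsymbol w_{\star,j}$ for the columns of $\boldsymbol W_f$ and $\boldsymbol W_\star$, we have
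$$
\mathcal L_g(t)=\tfrac12\sum_j e^{-2t}\|\boldsymbol w_{\star,j}\|^2,
\qquad
\mathcal L_f=\tfrac12\sum_j\|\boldsymbol w_{\star,j}-\gamma_j\boldsymbol w_j\|^2 .
$$
The pairs $(\boldsymbol w_j,\gamma_j)$ evolve independently. A pair whose teacher column is zero does not move and contributes nothing.

Fix any other column, drop the index, and put $\sigma=\|\boldsymbol w_\star\|>0$. Since $\dot{\boldsymbol w}=\gamma\boldsymbol w_\star-\gamma^2\boldsymbol w$, the component of $\boldsymbol w$ orthogonal to $\boldsymbol w_\star$ solves $\dot{\boldsymbol v}=-\gamma^2\boldsymbol v$ and so remains zero. Write $\boldsymbol w=u\,\boldsymbol w_\star/\sigma$ and $r=\sigma-\gamma u$. The column contributes $\frac12r^2$ to $\mathcal L_f$, and its flow is $\dot u=\gamma r$, $\dot\gamma=ur$.

*Step II: signs.* Put $k=\gamma^2+u^2\ge0$. The product rule gives
$$
\dot r=-kr,\qquad \dot k=4\gamma u\,r=4r(\sigma-r),\qquad r(0)=\sigma,\quad k(0)=1.
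\tag{2}
$$
By the first identity, $r(t)=\sigma\exp(-\int_0^tk)$, which lies in $(0,\sigma)$ for $t>0$. By the second, $0<\dot k\le\sigma^2$ for $t>0$. The upper bound rules out blow-up, and the lower bound gives $k>1$. Therefore
$$
0<r(t)=\sigma\exp\Big(-\int_0^tk\Big)<\sigma e^{-t}\qquad\text{for all }t>0 .
$$
Square this and sum over the nonzero teacher columns, of which there is at least one. $\qquad\blacksquare$

**Comparison with Wang et al. (2026).** Both proofs begin by solving the baseline and splitting the loss into columns. After that, the proof above drops the following parts of the original.

- **The matrix preconditioner and the loss inequality.** The original evolves a vector residual under $\gamma^2\boldsymbol I+\boldsymbol w\boldsymbol w^\top$, bounds the resulting loss derivative, and integrates that bound. Here the residual is one number with an exact exponential formula.
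- **The conservation law.** The original needs $\gamma^2-\|\boldsymbol w\|^2\equiv1$ to bound the rate from below. Here the formula for the residual already gives the sign of $\dot k$.
- **The strictness argument.** The original expands the weight and the residual near $t=0$, to show that a discarded term is positive on a short interval. Here the first comparison obtained is already strict.

The only added ingredient is the remark that $\boldsymbol w$ stays parallel to $\boldsymbol w_\star$.

### B.2 Proofs in Section 2.2

**Proof of Theorem 2.3.** System (1) splits into coordinates. Fix one coordinate $(w,\gamma)$, with teacher entry $a$, and put
$$
k=\gamma^2+w^2,\qquad h=\gamma w(a-\gamma w)\le a^2/4 .
$$

*Step I: moments.* Itô's formula gives
$$
\begin{aligned}
\mathrm d(w^2)&=(q+2h-2\lambda w^2)\,\mathrm dt+2\sqrt q\,w\,\mathrm dB,\\
\mathrm d(\gamma^2)&=(q+2h-2\mu\gamma^2)\,\mathrm dt+2\sqrt q\,\gamma\,\mathrm dB' .
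\end{aligned}
\tag{3}
$$
We first check that expectations may be taken. The drift of $k$ is at most $C=2q+a^2$. So if $\tau_n$ is the first time that $k\ge n$, then $\mathbb Ek_{t\wedge\tau_n}\le\mathbb Ek_0+Ct$. This excludes explosion, and Fatou's lemma gives the same bound for $\mathbb Ek_t$. The stochastic integrals in (3) are therefore martingales. Since $h$ is bounded above, (3) also gives $\mathbb E\int_0^t|h|\,\mathrm ds<\infty$.

Taking expectations, we get for almost every $t$
$$
\tfrac{\mathrm d}{\mathrm dt}\mathbb Ew_t^2\le\tfrac C2-2\lambda\,\mathbb Ew_t^2,
\qquad
\tfrac{\mathrm d}{\mathrm dt}\mathbb E\gamma_t^2\le\tfrac C2-2\mu\,\mathbb E\gamma_t^2 .
$$
Thus $\mathbb Ew_t^2$ is bounded, and so is $\mathbb E\gamma_t^2$ when $\mu>0$.

*Step II: divergence when $\mu=0$.* Subtracting the two lines of (3) gives
$$
\mathbb E\gamma_t^2=\mathbb Ew_t^2+\mathbb E(\gamma_0^2-w_0^2)+2\lambda\int_0^t\mathbb Ew_s^2\,\mathrm ds .
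\tag{4}
$$
It suffices to show that $J=\int_0^\infty\mathbb Ew_s^2\,\mathrm ds$ is infinite. Suppose that $J<\infty$. Then $M=\sup_t\mathbb Ek_t$ is finite, by (4) and Step I.

The quadratic variation of $k$ grows at rate $4qk$. By Itô's formula, the drift of $\log(1+k)$ is
$$
\frac{2q}{(1+k)^2}+\frac{4a\gamma w-4\gamma^2w^2-2\lambda w^2}{1+k}
\;\ge\;\frac{2q}{(1+k)^2}-2|a||w|-(4+2\lambda)w^2 ,
\tag{5}
$$
where we used $2|\gamma|\le1+k$ and $\gamma^2\le1+k$. The stochastic integrals in $\log(1+k)$ have bounded integrands, so they have mean zero. Integrate (5) and take expectations. Jensen's inequality for the first term and Cauchy–Schwarz for the second give
$$
M\ge\mathbb E\log(1+k_t)\ge\frac{2qt}{(1+M)^2}-2|a|\sqrt{Jt}-(4+2\lambda)J .
$$
This fails for large $t$. Hence $J=\infty$, and (4) gives $\mathbb E\gamma_t^2\to\infty$.

*Step III: sharpness.* The Hessian is a direct sum of $d$ blocks
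$$
\begin{pmatrix}\gamma^2&2\gamma w-a\\2\gamma w-a&w^2\end{pmatrix}.
$$
Its trace is $S=\|\boldsymbol\gamma\|^2+\|\boldsymbol w\|^2$. The absolute values of the entries of one block sum to at most $3k+2|a|$. Consequently
$$
\frac S{2d}\le\lambda_{\max}(\nabla^2\mathcal L)\le\|\nabla^2\mathcal L\|_{\rm F}\le3S+2\|\boldsymbol w_\star\|_1 .
$$
By Steps I and II, $\mathbb ES$ is bounded if $\mu>0$ and tends to infinity if $\mu=0$. Both claims follow. $\qquad\blacksquare$

**Comparison with Wang et al. (2026).** The moment bounds, identity (4) and the Hessian blocks are as in the original. The simplification is in Step II. The original shows that the occupation measures are tight, obtains an invariant measure from the Krylov–Bogoliubov theorem, and tests it against two quadratic functions. Inequality (5) replaces that argument.

## C Proofs in Section 3

**Proof of Proposition 3.1.** The updates preserve the span of each teacher column, so the reduction and notation of Appendix B.1 apply. For a column of norm $\sigma>0$, the baseline residual at step $n$ is $\sigma(1-\eta)^n$. One step for $f$ is $u_+=u+\eta\gamma r$, $\gamma_+=\gamma+\eta ur$. Expanding,
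$$
r_+=r\big(1-\eta k-\eta^2r(\sigma-r)\big),
\qquad
k_+=k+4\eta r(\sigma-r)+\eta^2r^2k .
\tag{6}
$$
We claim that every iterate satisfies
$$
0<r\le\sigma,\qquad 1\le k\le1+4\sigma(\sigma-r).
$$
This holds initially. If it holds at some step, then, since $\eta<1$,
$$
\eta k+\eta^2r(\sigma-r)\le\eta\,(1+4\sigma^2+\sigma^2/4)<1 .
$$
So $0<r_+\le(1-\eta k)r\le(1-\eta)r$. Using $\eta k<1$ in (6), we also get
$$
0<k_+-k\le4\eta\sigma r\le4\sigma(r-r_+).
$$
These two estimates give the claim at the next step.

In particular, $k_n>1$ for all $n\ge1$. Since $r_1=\sigma(1-\eta)$, the bound $r_+\le(1-\eta k)r$ gives $0<r_n<\sigma(1-\eta)^n$ for all $n\ge2$. Squaring and summing over the nonzero teacher columns completes the proof. $\qquad\blacksquare$
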